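# The Memoryless Modified SR1 Method Compared with the Best Fixed Preconditioner of Its Own Form

Claude

*Autonomous unpublished manuscript*

**Abstract: Problem statement:** At each iteration the memoryless modified Symmetric Rank-One method (MMSR1) builds a matrix $\lambda I+vv^T$, uses it once and discards it. We ask whether the method is fast whenever some fixed matrix of this form, unknown to it, is a good preconditioner. **Approach:** Let $\kappa$ be the condition number of that matrix, and let all preconditioned Hessians have their eigenvalues in $[1,K]$. We bound the length of a stall, and we reduce the local iteration to a scalar recurrence. **Results:** If $K\le 4/3$ and the line search meets a fixed, sufficiently small relative tolerance, then $O(\log(2\kappa)\log(2/\varepsilon))$ iterations reduce the objective error by the factor $\varepsilon$, in every dimension. With exact line searches on a uniformly convex function whose inverse Hessian at the minimizer has the above form, the R-factor of the objective error is at most $1/2$. No smaller constant works for all $\kappa$, and unrestarted memoryless BFGS can have R-factor at least $1-5/\sqrt\kappa$. For a larger absolute constant $K$, MMSR1 with exact line searches can need $\Omega(\kappa)$ iterations. **Conclusion/Recommendations:** With accurate line searches, MMSR1 matches a sufficiently good preconditioner of its own form up to a logarithmic factor. Some restriction on the quality of that preconditioner is necessary.

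**Key words:** Memoryless method, symmetric rank-one update, optimal scaling, isolated eigenvalue, iteration complexity

## INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be twice continuously differentiable and uniformly convex. The problem under study is
$$f^*=f(x^*)=\min_x f(x).$$
For iterates $x_k$ we write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Modarres, Hassan and Leong [6] proposed the MMSR1 method for this problem. It combines the modified Quasi-Newton (QN) equation of Wei *et al.* [9] with the SR1 scaling that Wolkowicz [10] derived from a measure of Dennis and Wolkowicz [3]. The unmodified version is treated in [5]. The analysis in [6] gives R-linear convergence with an unspecified factor, and the experiments there favour MMSR1 over memoryless BFGS. On a quadratic with exact line searches, however, it is memoryless BFGS that reproduces the Conjugate Gradient (CG) method [8].

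The Hessian approximation of MMSR1 has one small eigenvalue and $n-1$ equal larger ones. Suppose that one fixed matrix of this shape approximates all the Hessians of $f$. Does the method profit, although it stores only one step? We show that it does when the approximation is within a factor $4/3$ and the line search is accurate. We also find the sharp local rate, and we show that $4/3$ cannot be replaced by an arbitrary constant.

Linear CG deals quickly with an isolated eigenvalue, but this depends on an exactly quadratic history. Crowder and Wolfe [1] and Powell [7] showed that convergence is in general only linear once that history is disturbed. The worst-case iteration bounds of Das Gupta *et al.* [2] for nonlinear CG are polynomial in the condition number.

The closest result known to us is that of Kelner *et al.* [4]. They minimize a sum of two functions on orthogonal subspaces, with condition numbers $\kappa_1,\kappa_2$ and overall condition number $\kappa$, using $O(\kappa_1\kappa_2\log\kappa\log(1/\varepsilon))$ gradients. Their step schedule takes curvature bounds as input, and they point out that the corresponding theory of limited memory QN methods is incomplete. Theorem 1 below permits only one small eigenvalue and a narrow cluster, but it needs neither separability nor known curvature bounds. We know of no earlier published bound logarithmic in $\kappa$ for a memoryless QN method on such nonquadratic functions.

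## MATERIALS AND METHODS

**Modified QN equation:** Following [6, 9], put
$$\tilde y_k=y_k+\frac{\phi_k}{\|s_k\|^2}s_k,\qquad \phi_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k .$$
Taylor's formula gives
$$s_k^T\tilde y_k=2(f_k-f_{k+1}+g_{k+1}^Ts_k)=2\int_0^1\tau\,s_k^T\nabla^2f(x_k+\tau s_k)s_k\,d\tau>0. \tag{1}$$

**Scaling factor:** Let $s^T\tilde y>0$, and let $\sigma$ be the sine of the angle between $s$ and $\tilde y$. The scaling factor and the update of [6] can be written as
$$\lambda=\frac{s^T\tilde y}{(1+\sigma)\|\tilde y\|^2},\qquad H(s,\tilde y)=\lambda I+\frac{uu^T}{u^T\tilde y},\qquad u=s-\lambda\tilde y. \tag{2}$$
For $\sigma=0$ we take $H=\lambda I$.

**Lemma 1:** We have $H\succeq\lambda I$ and $H\tilde y=s$. The largest eigenvalue of $H$ is $\lambda'=(1+\sigma)\|s\|^2/s^T\tilde y$. The matrix is continuous in $(s,\tilde y)$ and is unchanged when both vectors are multiplied by the same nonzero number. If $g=w+\delta\tilde y$ with $w^Ts=0$, then
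$$Hg=\lambda(w+t\tilde y)+(\delta-t)s,\qquad g^THg=\lambda(\|w\|^2+t\,w^T\tilde y)+\delta^2s^T\tilde y, \tag{3}$$
where $t=w^T\tilde y/(\sigma\|\tilde y\|^2)$, or $t=0$ if $\sigma=0$. Moreover $|t|\,\|\tilde y\|\le\|w\|$.

**Proof:** The formulas follow from $u^T\tilde y=\sigma\lambda\|\tilde y\|^2$ and $u^Ts=\sigma\|s\|^2$. Continuity at $\sigma=0$ holds because $\lambda'-\lambda\to0$. The last claim follows from $|w^T\tilde y|\le\sigma\|w\|\|\tilde y\|$. ∎

**Description of algorithm:**

- Choose $x_0$ and set $p_0=-g_0$.
- While $g_k\ne0$, set $x_{k+1}=x_k+\beta_kp_k$, where $\beta_k>0$ satisfies
$$|g_{k+1}^Tp_k|\le\omega\,|g_k^Tp_k|. \tag{4}$$
- Set $p_{k+1}=-H(s_k,\tilde y_k)g_{k+1}$ and repeat.

This is the method of [6], with the strong Wolfe curvature condition (4) as the line search requirement. The line search is exact if $\omega=0$. A finite sequence of iterates is continued by $x^*$. The *R-factor* is $\limsup_k(f_k-f^*)^{1/k}$.

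**Function class:** We write $f\in\mathcal F(\kappa,K)$ if there is a positive definite matrix $P=\lambda I+vv^T$ of condition number $\kappa$ such that the eigenvalues of $P\nabla^2f(x)$ lie in $[1,K]$ for all $x$. The method is invariant under rotations and under multiplication of $f$ by a positive constant. We may therefore assume
$$A\preceq\nabla^2f(x)\preceq KA,\qquad A=\operatorname{diag}(\mu,1,\dots,1),\qquad\mu=1/\kappa. \tag{5}$$
Put $\|s\|_A^2=s^TAs$ and $\|g\|_*^2=g^TA^{-1}g$. The first coordinate of a vector $w$ is $w^{(1)}$, and $\bar w$ is $w$ with that coordinate set to zero.

## RESULTS

**Global convergence result:** In Lemmas 2–4 we assume (5) with $K=4/3$, and $\omega>0$ is a sufficiently small absolute constant. The constants implied by $O(\cdot)$ are absolute.

**Lemma 2:** At every iteration,
$$|\phi_k|\le\tfrac1{12}s_k^Ty_k,\qquad\lambda\ge\tfrac14,\qquad\|g_k\|\le10\|s_k\|_A,\qquad f_k-f_{k+1}\ge\tfrac14\|s_k\|_A^2 .$$

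**Proof:** By (1) and (5), both $s^Ty$ and $s^T\tilde y$ lie between $\|s\|_A^2$ and $\frac43\|s\|_A^2$. Also $\|y\|^2\le\|y\|_*^2\le\frac43s^Ty$. The first claim follows from $\phi=\int_0^1(2\tau-1)s^T\nabla^2f\,s\,d\tau$. It implies $\|\tilde y-y\|\le\|y\|/12$, and then (2) gives $\lambda\ge1/4$.

Let $E^2=g^THg$. By Lemma 1 and $s^T\tilde y\le2\lambda\|\tilde y\|^2$,
$$\|Hg\|_A\le2\lambda\|w\|+(|\delta|+|t|)\sqrt{s^T\tilde y}\le(2\sqrt\lambda+1+\sqrt2)E\le7\sqrt\lambda\,E .$$
Since $E\ge\sqrt\lambda\|g\|$, we obtain $\|g_k\|\|s_k\|_A\le7|g_k^Ts_k|$. This also holds for $k=0$. By (4), $|g_k^Ts_k|\le s_k^Ty_k/(1-\omega)$, which gives the third claim. The fourth follows from (1) and (4). ∎

Call step $k$ *idle* if $\|s_k\|_A\le\omega\|g_k\|_*$. Put $\gamma_k=|g_k^{(1)}|$ and $R_k=\|\bar g_k\|$.

**Lemma 3:** If step $k$ is idle, then
$$\|g_k\|\le\sqrt\kappa\,\gamma_k,\qquad\gamma_{k+1}=(1+O(\omega))\gamma_k, \tag{6}$$
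and $s=s_k$, $y=y_k$ satisfy
$$\begin{gathered}\bar s^T\bar y=(1+O(\omega))s^Ty,\qquad \|s\|_A=O(\|\bar y\|),\qquad |y^{(1)}|=O(\omega)\|\bar y\|,\\ \tan\angle(\bar s,\bar y)\le 1/\sqrt{48}+O(\omega).\end{gathered} \tag{7}$$

**Proof:** Lemma 2 gives $\|g_k\|\le10\omega\|g_k\|_*$. Hence $\sqrt\mu\le10\omega$ and $\gamma_k=(1+O(\omega))\sqrt\mu\|g_k\|_*$. Together with $|y^{(1)}|\le\frac43\sqrt\mu\|s\|_A$, this proves (6).

Next, $\gamma_k|s^{(1)}|\le|g_k^Ts|+R_k\|\bar s\|=O(\|s\|_A^2)$, so $\sqrt\mu|s^{(1)}|=O(\omega)\|s\|_A$. Thus $s^{(1)}y^{(1)}=O(\omega)\|s\|_A^2$, which gives the first relation in (7). The second follows from $\|\bar s\|\le\|s\|_A$, and the third from $\sqrt\mu\le10\omega$. The last follows from the Kantorovich inequality $(s^Ty)^2\ge\frac{48}{49}\|s\|_A^2\|y\|_*^2$. ∎

Within a run of idle steps, let $b_k$ be the distance from $\bar g_k$ to the line $\mathbb R\bar y_{k-1}$, and put
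$$\psi_k=R_k/\|\bar y_k\|,\qquad c=2/\sqrt5 .$$
Call the index $k$ *regular* if $\|\bar y_{k-1}\|\le11\|g_k\|$.

**Lemma 4:** Let steps $k-1$ and $k$ be idle, and let $k$ be regular.

(i) $\|\bar y_k\|\ge\|g_k\|/2$.

(ii) If $R_k>0$ and $b_k\le cR_k$, then $\psi_k\le\max\{b_k/R_k-0.01,\ 0.44\}$.

(iii) If $\psi_k>c$, then $b_k>cR_k$, $\gamma_k\le R_k$ and $b_{k+1}\le0.849R_k$.

**Proof:** Write $g=g_k$, $b=b_k$ and $d=Hg/\lambda$, and let $s,y,\tilde y$ have index $k-1$. Put $e=\bar y/\|\bar y\|$ and $a=|g^Te|$. Let $g^\perp=\bar g-(g^Te)e$, so that $\|g^\perp\|=b$. We first find $T\in[a,\,1.1\|g\|]$ such that
$$g^Td\ge\|g\|^2+aT-O(\omega)\|g\|^2,\qquad\|\bar d-g^\perp\|\le\tfrac2{11}(a+T)+O(\omega)\|g\|. \tag{8}$$

Scale all the vectors so that $\|y\|=1$. Regularity gives $\|g\|\ge1/12$. In (3) we have $\delta=O(\omega)$ by (4). Hence $w-g$ and $\delta\bar s/\lambda$ are both $O(\omega)\|g\|$. By (7),
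$$a_0:=w^Ty=w^T\tilde y=g^Te+O(\omega)\|g\|,\qquad \frac{\bar s}{s^Ty}=e+\zeta+O(\omega),$$
where $\zeta\perp e$ and $\|\zeta\|^2\le1/48$.

Put $m=s^Ty/\|s\|$, $\tilde m=s^T\tilde y/\|s\|$ and $r=\sqrt{1-m^2}$. Then $\|\tilde y\|^2=\tilde m^2+r^2$, $\sigma\|\tilde y\|=r$ and $a_0=tr\|\tilde y\|$. Substitution in (3) gives
$$\frac{Hw}\lambda=w+ty-(t+a_0+\nu)\frac{s}{s^Ty},\qquad\nu=\Big(\frac m{\tilde m}-1\Big)(1+\sigma)a_0 .$$
Since $|\tilde m-m|\le m/12$, we have $r^2\|\tilde y\|^2\le(1-m^2)(1+m^2)\le1$. Consequently
$$|a_0|\le|t|\le\tfrac{12}{11}\|w\|,\qquad ta_0\ge0,\qquad|\nu|\le\tfrac1{11}(|t|+|a_0|).$$
Deleting first coordinates, we find
$$\bar d-g^\perp=-\nu e-(t+a_0+\nu)\zeta+O(\omega)\|g\| .$$
Because $\frac1{121}+\frac{144}{121\cdot48}=\frac4{121}$, both parts of (8) hold with $T=\max\{|t|,a\}$.

The step $s_k$ is a negative multiple of $d$. By (4) and (7), $\|\bar y_k\|\|\bar s_k\|\ge(1-O(\omega))|g^Ts_k|$. Therefore
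$$\frac1{\|\bar y_k\|}\le\frac{b+\frac2{11}(a+T)}{\|g\|^2+aT}+\frac{O(\omega)}{\|g\|}. \tag{9}$$
This proves (i). For the other claims rescale so that $R_k=1$. Then $a^2+b^2=1\le\|g\|^2$.

In (ii) we have $a\ge1/\sqrt5$. Replace $\|g\|$ by $1$ in (9). The resulting fraction is monotone in $T\in[a,\infty)$, so
$$\psi_k\le\max\Big\{\frac{b+\frac4{11}a}{1+a^2},\ \frac2{11a}\Big\}+O(\omega).$$
The second entry is below $0.41$. If $a\le2b$, then $ab\ge2/5$, and the first entry equals $b-a(ab-\frac4{11})/(1+a^2)\le b-0.013$. If $a>2b$, the first entry is at most $\frac1{1.8\sqrt5}+\frac2{11}<0.431$. This proves (ii).

In (iii), part (ii) forces $b>c$. By (9),
$$c<\frac{1.017+0.2\|g\|}{\|g\|^2}+O(\omega).$$
Hence $\|g\|\le1.2$, and so $\gamma_k\le1$. Now (8) gives $\|\bar d-g^\perp\|\le0.33$. Thus
$$\angle(\bar g,g^\perp)<27^\circ,\qquad\angle(g^\perp,\bar d)<22^\circ,\qquad\angle(\bar d,-\bar y_k)<9^\circ,$$
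the last by (7). The points $\bar g_{k+1}$ and $\bar g_k$ are equally far from $\mathbb R\bar y_k$. Therefore $b_{k+1}\le\sin58^\circ<0.849$. ∎

**Theorem 1:** There are absolute constants $\omega,C>0$ with the following property. If $f\in\mathcal F(\kappa,4/3)$, the steps satisfy (4) and $0<\varepsilon<1$, then from every starting point
$$f_k-f^*\le\varepsilon(f_0-f^*)\qquad\text{for all }k\ge C\log(2\kappa)\log(2/\varepsilon).$$

**Proof:** By Lemma 2 the values $f_k$ decrease. Since $f_k-f^*\le\frac12\|g_k\|_*^2$, every step that is not idle multiplies $f_k-f^*$ by at most $1-\omega^2/2$. It is therefore enough to show that a run of consecutive idle steps has length $O(\log2\kappa)$. Discard the first step of the run, and split the rest at the first index with $\psi_k\le c$.

*First part.* Here $\psi_k>c$. Put $V_k=R_k$ if $k$ is regular and $V_k=3\|g_k\|$ otherwise. For consecutive indices there are three cases.

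- If both are regular, Lemma 4(iii) gives $R_{k+1}\le b_{k+1}/c\le0.95R_k$.
- If $k+1$ is not regular, then $11\|g_{k+1}\|<R_k+R_{k+1}$, so $V_{k+1}\le0.3V_k$.
- If only $k+1$ is regular, then $V_{k+1}\le(1+1/c)R_k\le0.71V_k$.

By (6), $V_k/\gamma_k$ decreases geometrically. It lies in $[1,3\sqrt\kappa]$ by (6) and Lemma 4(iii). So this part has length $O(\log2\kappa)$.

*Second part.* Suppose that $\psi_k\le c$. Then $R_{k+1}\ge(1-c)\|\bar y_k\|\ge\|\bar y_k\|/11$, so $k+1$ is regular. The parallelogram spanned by $\bar g_k$ and $\bar g_{k+1}$ has area $b_{k+1}\|\bar y_k\|\le R_kR_{k+1}$. Hence $b_{k+1}/R_{k+1}\le\psi_k$, and Lemma 4(ii) yields
$$\psi_{k+1}\le\max\{\psi_k-0.01,\ 0.44\}$$
while the run lasts. After 46 steps we have $\psi_k\le0.44$. From then on, using Lemma 4(i),
$$R_{k+1}\ge0.56\|\bar y_k\|\ge\max\{1.27R_k,\ 0.28\gamma_k\}.$$
By (6), $R_k/\gamma_k$ reaches $1/4$ and then grows geometrically, but cannot exceed $\sqrt\kappa$. So this part also has length $O(\log2\kappa)$. ∎

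**Sharp local rate:** From now on line searches are exact. We first consider $Q(x)=\frac12x^TAx$ with $\mu<1$. A *state* is a pair of nonzero vectors $(s_{k-1},x_k)$ with $s_{k-1}^TAx_k=0$. It determines the next step through $\tilde y_{k-1}=As_{k-1}$. Put
$$q(w)=\frac{\mu (w^{(1)})^2}{\|w\|_A^2},\qquad q_k=q(s_{k-1}),\qquad r_k=q(x_k),\qquad\rho_k=\frac{Q(x_{k+1})}{Q(x_k)} .$$
For an initial state $(s_0,x_1)$ define $q_0=1-q_1-r_1$, which is nonnegative by Bessel's inequality. With $q'=1-q$, let
$$\eta(q)=q+\mu q'+(1-\mu)\sqrt{qq'\,\frac{q+\mu q'}{q'+\mu q}},\qquad\eta_k=\eta(q_k),\qquad\chi_k=\frac{1-\eta_k}{1-q_k}. \tag{10}$$

**Lemma 5:** As long as $0<q_k<1$,
$$q_k+q_{k+1}+r_{k+1}=1,\qquad q_{k-1}q_{k+1}=\eta_k^2r_kr_{k+1},\qquad\rho_k=\chi_k^2r_kr_{k+1}. \tag{11}$$
From every initial state, $Q(x_{M+1})\le32\kappa\,2^{-M}Q(x_1)$ for all $M\ge0$.

**Proof:** Write $s=s_{k-1}$. The plane $\Pi=\operatorname{span}(s,As)$ contains the first coordinate axis and is invariant under $A$ and $H$. On $\Pi^\perp$ we have $HA=\lambda I$. The operator $HA$ is self-adjoint in the $A$-inner product and fixes $s$. Hence an $A$-unit vector $v\in\Pi$ conjugate to $s$ is an eigenvector, with eigenvalue $\det(HA|_\Pi)=\mu\lambda\lambda'$. Since
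$$\mu\lambda'=(1+\sigma)(q+\mu q'),\qquad \sigma^2=\frac{(1-\mu)^2qq'}{(q+\mu q')(q'+\mu q)}\qquad(q=q_k),$$
this eigenvalue is $\lambda\eta_k$.

Normalize $x_k=\xi_1v+\xi_2w$, where $w\in\Pi^\perp$ is a unit vector and $\xi_1^2+\xi_2^2=1$. (The second term is absent if $n=2$.) Then $r_k=q_k'\xi_1^2$ and $q_{k-1}=q_k'\xi_2^2$. The search line has direction $\eta_k\xi_1v+\xi_2w$, so
$$x_{k+1}=\frac{(1-\eta_k)\xi_1\xi_2}{D}(\xi_2v-\eta_k\xi_1w),\qquad D=\eta_k^2\xi_1^2+\xi_2^2 .$$
Thus $q_{k+1}=q_k'\eta_k^2\xi_1^2/D$, $r_{k+1}=q_k'\xi_2^2/D$ and
$$\rho_k=(1-\eta_k)^2\xi_1^2\xi_2^2/D\le(\eta_k-1)^2/(\eta_k+1)^2 .$$
This proves (11).

The square root in (10) lies between $q$ and $q'$. If $q_k\le1/2$, it follows that $2q_k\le\eta_k\le1$ and $0\le\chi_k\le1$. If $q_k>1/2$, it follows that $1\le\eta_k\le2$ and $\rho_k\le1/9$. In both cases $\eta_k\ge\sqrt{\mu q_k}$.

If $q_k\in\{0,1\}$, step $k$ is a steepest descent step. It either reaches $0$ or gives a state with $\xi_2=0$, so $x_{k+2}=0$. We may therefore assume that $M\ge6$ and $0<q_k<1$ for $1\le k<M$.

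No two consecutive $q_k$ exceed $1/2$. Choose $i\in\{1,2\}$ and $j\in\{M-2,M-1\}$ with $q_i,q_j\le1/2$. By (11), $\rho_k=\chi_k^2\sqrt{r_kr_{k+1}q_{k-1}q_{k+1}}/\eta_k$. Hence
$$\prod_{k=i}^j\rho_k\le\kappa\prod_{k=i+1}^{j}r_k\prod_{k=i+1}^{j-1}\frac{\chi_k^2q_k}{\eta_k}.$$
In the last product, a factor with $q_k\le1/2$ is at most $1/2$. A factor with $q_k>1/2$, multiplied by $r_kr_{k+1}$, is at most $\rho_k\le1/9$, and no $r_k$ is needed twice. The right side is therefore at most $\kappa2^{-(M-5)}$. ∎

The next lemma shows that these states can be reached from the usual start $p_0=-g_0$.

**Lemma 6:** Let $(s,x)$ be a state with $0<q(s)<1$, and let $K>1$. There are a $C^\infty$ function $f\in\mathcal F(\kappa,K)$, equal to $Q$ on $\{\|z\|_A\le2\|x\|_A\}$, and a starting point for which MMSR1 gives
$$x_2=x,\qquad s_1=\tau s,\qquad\tilde y_1=y_1=\tau As$$
with some $\tau>0$. The same holds for memoryless BFGS and for Polak–Ribière CG.

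**Proof:** For large $\tau$ put $\Pi_\tau=\operatorname{span}(s,As-Ax/\tau)$. Choose symmetric matrices $A_\tau\to A$ that leave $\Pi_\tau$ invariant and satisfy $A_\tau s=As-Ax/\tau$. To obtain them, conjugate $A$ by a rotation tending to $I$ that carries $\operatorname{span}(s,As)$ to $\Pi_\tau$, and add a small symmetric correction on $\Pi_\tau$. Set
$$Q_\tau(z)=Q(x)+\tfrac12(z-x)^TA_\tau(z-x),\qquad x_1=x-\tau s .$$
At $x_1$ the functions $Q_\tau$ and $Q$ have the same value and the same gradient $g_1=-\tau A_\tau s$.

Let $h\in\Pi_\tau$ be a unit vector orthogonal to $g_1$. Since $g_1$ is not an eigenvector of $A_\tau$, we can put
$$x_0=x_1-\frac{\|g_1\|^2}{g_1^TA_\tau h}\,h .$$
Then $\nabla Q_\tau(x_0)$ is parallel to $h$. As $Q_\tau(x_0)\ge Q_\tau(x_1)$, both points have norm at least a constant times $\tau$.

Take a smooth function $\zeta$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
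$$f(z)=Q(z)+\zeta(\|z\|_A/\sqrt\tau)\,(Q_\tau-Q)(z).$$
Where the cutoff varies, $Q_\tau-Q$ and its first two derivatives are $o(\tau)$, $o(\sqrt\tau)$ and $o(1)$. Thus $\nabla^2f\to A$ uniformly, and $f\in\mathcal F(\kappa,K)$ for large $\tau$.

By convexity the first line search ends at $x_1$. For each of the three methods, the next direction lies in $\Pi_\tau$ and is orthogonal to $\tilde y_0=y_0$, which is parallel to $A_\tau h$. It is therefore parallel to $s$. Since $s^T\nabla f(x)=0$, the second search ends at $x$. The values and gradients at $x_1$ and $x$ are those of $Q$, which gives the claim. ∎

**Theorem 2:** Let $f$ be $C^2$ and uniformly convex, and let $\nabla^2f(x^*)^{-1}$ have the form $\lambda I+vv^T$. Then MMSR1 with exact line searches has R-factor at most $1/2$ from every starting point. For each $\theta<1/2$ there are such a function $f\in C^\infty(\mathbb R^3)$ and a starting point with R-factor greater than $\theta$.

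**Proof:** Normalize so that $x^*=0$ and $\nabla^2f(0)=A$. On the initial level set, (1) keeps $\sigma$ away from $1$. The matrices $H$ thus have bounded condition numbers, and the usual angle criterion gives $x_k\to0$. Assume that the method does not terminate, and fix $M$.

Every subsequence has a further subsequence on which $(s_{k-1}/\|s_{k-1}\|,\ x_k/\|x_k\|)$ tends to a state $(s,x)$. Along it, $\tilde y_{k-1}/\|s_{k-1}\|\to As$. By continuity of $H$ and of the line minimizer, the points $x_{k+j}/\|x_k\|$ tend to the iterates for $Q$ from this state, up to and including the first zero iterate. Lemma 5 and the monotonicity of $f_k$ give
$$\limsup_k\frac{f_{k+M}-f^*}{f_k-f^*}\le32\kappa\,2^{-M}.$$
This also holds for $\mu=1$, where one step minimizes $Q$. The R-factor is thus at most $(32\kappa)^{1/M}/2$ for every $M$, which proves the upper bound.

For sharpness we construct periodic solutions of (11). The recurrence determines $q_{k+1}\in(0,1-q_k)$ uniquely from positive $q_{k-1},q_k$ with sum below $1$, and it is symmetric in $q_{k-1}$ and $q_{k+1}$. Fix a large $N$. For $\vartheta\in[2^{-N},2^{2-N}]$ put
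$$q_0=1-\vartheta,\qquad q_{-1}=q_1=\frac{\vartheta\eta_0}{1+\eta_0}.$$
This defines a solution with $q_{-k}=q_k$. If also $q_{N+1}=q_N$, the solution has period $L=2N+1$.

First take $\mu=0$ in (10), so that $\eta(q)=2q$. The ratios $\ell_k=q_{k+1}/q_k$ satisfy
$$\ell_k=4r_kr_{k+1}\ell_{k-1},\qquad\ell_0=2r_1,\qquad r_1=\vartheta/(3-2\vartheta).$$
Hence $\ell_k\le4^{k-1}\vartheta^2\le4^{k+1-N}$ for $k\ge1$, and so $q_k\le4\vartheta$ for $1\le k\le N+1$. It follows that
$$\ell_N=\tfrac89\,4^{N-1}\vartheta^2(1+O(N\vartheta)),\qquad \prod_{|k|\le N}\Big(\frac{\chi_kq_k}{\eta_k}\Big)^2=4^{-L}\vartheta^{-2}(1+O(N\vartheta)). \tag{12}$$
Thus $\ell_N-1$ changes sign on the interval of $\vartheta$, and the product exceeds $2^{-L-6}$ throughout that interval.

By uniform continuity both facts persist for small $\mu>0$. Fix such a $\mu$ and choose $\vartheta$ with $\ell_N=1$. By (11) and periodicity, the product in (12) equals the product of the $\rho_k$ over one period.

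In $\mathbb R^3$ choose an $A$-orthonormal frame in which the $A$-unit vector along the first axis has squared coordinates $q_1,r_1,q_0$. Its first two vectors form a state that generates this solution. Lemma 6 now gives a function with R-factor at least $2^{-1-6/L}$, which tends to $1/2$ as $N\to\infty$. ∎

For comparison, we record a quantitative instance of the phenomenon found in [1, 7].

**Corollary 1:** For all $\kappa>1$ and $K>1$ there are a function $f\in\mathcal F(\kappa,K)$ satisfying the hypotheses of Theorem 2 and a starting point at which unrestarted memoryless BFGS with exact line searches has R-factor at least $1-5/\sqrt\kappa$. This holds for any positive scaling of the identity, with $y$ or with $\tilde y$, and also for unrestarted Polak–Ribière CG.

**Proof:** On $Q$ these methods search along the part of the gradient conjugate to $s_{k-1}$. The derivation of (11) therefore applies with $\eta(q)=q+\mu q'$ and $\chi=1-\mu$. There is a constant solution $q\in(0,1/2)$, given by $2q^2=\mu(1-q)(1-2q)$. Its factor is $\rho=(1-\mu)^2(1-2q)^2\ge1-5\sqrt\mu$. Apply Lemma 6 in $\mathbb R^3$. ∎

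**Lower bound for a wider cluster:** We finally show that Theorem 1 does not extend to every fixed $K$.

**Theorem 3:** There is an absolute constant $K_1$ with the following property. For all sufficiently large $\kappa$ and all $N$, there are a $C^\infty$ function $f\in\mathcal F(\kappa,K_1)$ on $\mathbb R^3$ and a starting point for which MMSR1 with exact line searches satisfies
$$f_k-f^*\ge\tfrac12(1-6/\kappa)^k(f_0-f^*),\qquad0\le k\le N .$$

**Proof:** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and write $z\cdot z'$ for the real inner product on $\mathbb C$. Let $J=e^{2\pi i/3}$ and $U(\xi,z)=(\xi,Jz)$. We seek
$$f(\xi,z)=\tfrac12\mu\xi^2+F(z),$$
where $F$ is positively homogeneous of degree two and $F(Jz)=F(z)$. The method will return to a steepest descent direction at $x_2=\rho Ux_0$.

*The orbit.* With $\gamma=\sqrt{2/13}$, prescribe
$$g_0=(\gamma,1),\quad g_1=((1-\mu)\gamma,h),\quad g_2=\rho Ug_0,\qquad s_0=-g_0,\quad s_1=-\alpha(g_1+Bg_0).$$
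Determine $\rho,B,h$ as smooth functions of $(\mu,\alpha)$ from
$$B=\tfrac{10}3\rho,\quad\rho=1-\mu-\mu\alpha(1-\mu+B),\quad g_1^Tg_0=0,\quad g_2^Tg_1=\|g_2\|^2 .$$
These relations imply $g_1^Ts_0=0$ and $g_2^Ts_1=g_2^Ty_1=0$. Put
$$x_0=(\gamma/\mu,z_0),\qquad z_0=\frac{1+\alpha(h+B)}{1-\rho J},\qquad z_1=z_0-1 .$$
Then $x_0+s_0+s_1=\rho Ux_0$. We need $\nabla F(z_0)=1$ and $\nabla F(z_1)=h$. By Euler's identity these conditions force $2F(z_0)=E_0:=1\cdot z_0$ and $2F(z_1)=E_1:=h\cdot z_1$.

The direction $p_1$ lies in $\operatorname{span}(g_0,g_1)$ and is orthogonal to $\tilde y_0$. By (1), it is parallel to $s_1$ exactly when $2(f_0-f_1)=\|g_1\|^2/B$, that is, when
$$(2-\mu)\gamma^2+E_0-E_1=\|g_1\|^2/B. \tag{13}$$
At $\mu=0$ we have
$$h=\frac{-2+8\sqrt3\,i}{13},\qquad z_0=\frac12+\frac{50}{39}\alpha+i\sqrt3\Big(\frac16+\frac{98}{117}\alpha\Big),\qquad E_1=\frac5{13}+\frac{228}{169}\alpha .$$
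Equation (13) becomes $\frac{11}{26}-\frac{34}{507}\alpha=\frac{333}{845}$, with the simple root $\alpha=147/340$. The implicit function theorem gives a nearby root for small $\mu>0$, and then $1-3\mu\le\rho<1$.

*The function $F$.* Put $P_j=z_j/\sqrt{E_j}$, $n_0=1/\sqrt{E_0}$ and $n_1=h/\sqrt{E_1}$. At $\mu=0$ the formulas above give Table 1.

Table 1: Inner products at $\mu=0$ (the entries 1 are exact, the others are rounded)

| | $P_0$ | $JP_0$ | $J^2P_0$ | $P_1$ | $JP_1$ | $J^2P_1$ |
|---|---|---|---|---|---|---|
| $n_0$ | 1 | −1.25 | 0.25 | 0.05 | −0.81 | 0.76 |
| $n_1$ | 0.81 | 0.68 | −1.49 | 1 | −0.32 | −0.68 |

Hence the six half-planes $(J^ln_j)\cdot z\le1$ intersect in a hexagon, and each $J^lP_j$ is interior to its own side. Replace the sides by circular arcs of large radius tangent at these points, and round the corners symmetrically. This gives a smooth $J$-invariant curve of positive curvature around $0$. For small $\mu$ the points and normals move by $O(\mu)$, so a symmetric $C^2$-small perturbation of the curve fits them.

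Let $F$ be half the square of the gauge of that curve. It has the required gradients. Away from $0$ it is smooth and satisfies $c_1I\preceq\nabla^2F\preceq c_2I$, with $0<c_1\le1\le c_2$ independent of $\mu$.

The method now produces $x_1$ and $x_2=\rho Ux_0$. Since $g_2$ is orthogonal to $s_1$ and $\tilde y_1$, we have $p_2=-\lambda g_2$. By homogeneity and symmetry the two steps repeat. Therefore $f_{2l}=\rho^{2l}f_0$, and $f_k\ge(1-6\mu)^kf_0$ for all $k$.

*Smoothing.* Take a smooth cutoff $0\le\zeta\le1$, equal to $1$ near $z=0$ and supported in a disc that avoids the $z$-components of $x_0,\dots,x_N$. Replace $F$ by $F+\zeta(F_\epsilon-F)$, where $F_\epsilon$ is a mollification of $F$. For small $\epsilon$ the Hessian lies between $c_1I/2$ and $2c_2I$, the first $N$ steps are unchanged, and $0\le f^*\le f_N/2$. The theorem follows with $K_1=4c_2/c_1$. ∎

## DISCUSSION

The recurrence (11) shows what the scaling factor contributes. As $\mu\to0$, MMSR1 has $\eta(q)=2q$ and memoryless BFGS has $\eta(q)=q$. A stall consists of steps with small $q_k$, that is, steps with little energy in the flat direction. During a stall, MMSR1 multiplies the ratio $q_{k+1}/q_k$ by about four at each iteration, whereas memoryless BFGS leaves it almost unchanged. The factor $1+\sigma$ that separates MMSR1 from CG is thus what ends the stall. Theorem 1 shows that this effect survives variable Hessians, coupling between the scales, the function value correction and slightly inexact line searches.

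The bounds count iterations, not the evaluations made within a line search. The tolerance $\omega$ is absolute, but we have not computed it. Corollary 1 concerns unrestarted methods, so it does not by itself explain the experiments in [6]. We do not know the largest $K$ for which a logarithmic bound holds, beyond the fact that the threshold lies between $4/3$ and $K_1$. Nor do we know whether the product of logarithms in Theorem 1 can be replaced by their sum, as it can for the quadratic of Lemma 5.

## CONCLUSION

If some matrix $\lambda I+vv^T$ preconditions the objective to within a factor $4/3$, then MMSR1 with a sufficiently accurate line search has iteration complexity logarithmic in the condition number, without knowing that matrix. If the inverse Hessian at the minimizer has exactly this form and line searches are exact, the best bound on the R-factor that is valid for all condition numbers is $1/2$. If the preconditioner is only good to within a large constant, the method can restart itself every two steps and need a number of iterations proportional to the condition number.

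## REFERENCES

1. Crowder, H. and P. Wolfe, 1972. Linear convergence of the conjugate gradient method. *IBM J. Res. Dev.*, 16: 431-433.
2. Das Gupta, S., R.M. Freund, X.A. Sun and A. Taylor, 2023. Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.
3. Dennis, J.E. and H. Wolkowicz, 1993. Sizing and least-change secant methods. *SIAM J. Numer. Anal.*, 30: 1291-1314.
4. Kelner, J., A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, 2021. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. arXiv:2111.03137.
5. Leong, W.J. and M.A. Hassan, 2011. Scaled memoryless symmetric rank one method for large-scale optimization. *Appl. Math. Comput.*, 218: 413-418.
6. Modarres, F., M.A. Hassan and W.J. Leong, 2009. Memoryless modified symmetric rank-one method for large-scale unconstrained optimization. *Am. J. Applied Sci.*, 6: 2054-2059.
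7. Powell, M.J.D., 1976. Some convergence properties of the conjugate gradient method. *Math. Program.*, 11: 42-49.
8. Shanno, D.F., 1978. Conjugate gradient methods with inexact searches. *Math. Oper. Res.*, 3: 244-256.
9. Wei, Z., G. Li and L. Qi, 2006. New quasi-Newton methods for unconstrained optimization problems. *Appl. Math. Comput.*, 175: 1156-1188.
10. Wolkowicz, H., 1994. Measures for symmetric rank-one updates. *Math. Oper. Res.*, 19: 815-830.
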